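# The price of separate thresholds in selective classification with out-of-distribution detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier has two reasons to abstain: an input may be hard, or it may be an outlier. The Bayes-optimal rule for *selective classification with OOD detection* (SCOD) weighs these against each other. A simpler design is a *cascade*, which runs a selective classifier and an OOD detector and abstains when either one does. We ask how much a cascade can lose when each component is optimal for its own task, and we determine the worst case exactly. Under an abstention budget, the ratio to the Bayes risk is $\max\{1.5995\ldots,\gamma\}$, where $\gamma$ is an explicit cost ratio that is below one in the usual settings. In those settings, randomising between two cascades lowers the ratio to $3/2$. For the soft-penalty risk the ratio is $8/7$, and with arbitrarily many OOD detectors it is $1.4776\ldots$. The guarantees use only the rankings that the components induce. Under the same assumptions, the best weighted sum of the two scores has unbounded ratio.

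## 1 Introduction

Consider a classifier that is trained on a distribution $\mathbb P_{\rm in}$ and deployed on a mixture of $\mathbb P_{\rm in}$ and an outlier distribution $\mathbb P_{\rm out}$. *Selective classification* (SC) provides scores for withholding predictions on in-distribution (ID) inputs that are likely to be misclassified [2]. *Out-of-distribution* (OOD) *detection* provides scores for withholding them on outliers [4]. SCOD asks for one rejector that does both [7, 11].

Narasimhan et al. [9] showed that the Bayes-optimal SCOD rejector thresholds a weighted sum of the conditional error and the outlier-to-inlier density ratio. They deduced that neither an SC score nor an OOD score suffices alone, and proposed to plug black-box scores into the sum. Their guarantee requires the scores to estimate those two quantities numerically. However, a score solves SC or OOD detection perfectly as soon as it *ranks* inputs correctly.

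This leaves a basic question about the case for a unified treatment. *Suppose both problems have been solved, and we simply run the two solutions one after the other. How far from optimal can the result be?* We call this design a cascade, and we answer the question with exact constants (Table 1). Our contributions are:

1. We determine the worst-case ratio between the best cascade and the Bayes-optimal rejector at the same abstention budget (§3.1). We extend the upper bound to imperfect scores, and show that weighted sums admit no such bound (§3.2).
2. For randomised cascades, we determine the optimal trade-off between extra risk and extra abstention. It yields the constants $3/2$ and $8/7$ (§4.1).
3. When each source of outliers has its own detector, we determine the best trade-off that holds for any number of sources (§4.2).

**Table 1.** Worst-case ratio to the Bayes risk when each score is optimal for its own task. Thresholds and weights are tuned to the instance. Every entry is sharp. The parameter $\gamma$ is defined in (3).

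| Objective | Rejector | Ratio |
|---|---|---|
| Budget (1) | One score, or a weighted sum of both | unbounded |
| Budget (1) | Cascade | $\max\{1.5995\ldots,\gamma\}$ |
| Budget (1), $\gamma\le1$ | Mixture of two cascades | $3/2$ |
| Soft penalty (2) | Cascade | $8/7$ |
| Soft penalty (2) | Cascade with any number of detectors | $1.4776\ldots$ |

## 2 Background and notation

Let $\mathbb P_{\rm in}$ be a distribution on $\mathcal X\times[L]$ with $L\ge2$, and let $\mathbb P_{\rm out}$ be a distribution on $\mathcal X$. Write $p_{\rm in},p_{\rm out}$ for their densities on $\mathcal X$ with respect to a common measure. The Bayes classifier $h$ is optimal whatever the rejector, so we fix it. Define
$$\eta(x)=1-\max_y\mathbb P_{\rm in}(y\mid x)\in[0,\bar\eta],\qquad g(x)=\frac{p_{\rm out}(x)}{p_{\rm in}(x)}\in[0,\infty],$$
where $\bar\eta=1-1/L$. We identify a rejector with the set $A\subseteq\mathcal X$ that it accepts.

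**SCOD.** The test distribution is $\mathbb P_{\rm te}=\pi\mathbb P_{\rm in}+(1-\pi)\mathbb P_{\rm out}$. For a cost $c\in(0,1)$, the risk and abstention rate of $A$ are
$$R(A)=(1-c)\,\mathbb P_{\rm in}(y\ne h(x),\,x\in A)+c\,\mathbb P_{\rm out}(A),\qquad B(A)=\mathbb P_{\rm te}(A^{\mathsf c}).$$
Given a budget $b\in(0,1)$, the problem of [9] is
$$R^*(b)=\min\{R(A):B(A)\le b\}.\tag{1}$$
We allow $\pi\in(0,1]$. Taking $\pi=1$ places the constraint on the ID recall, as in [3, 11]. We also study the soft-penalty risk of [9],
$$L_{\rm scod}(A)=(1-c_{\rm in}-c_{\rm out})\,\mathbb P_{\rm in}(y\ne h(x),\,x\in A)+c_{\rm in}\mathbb P_{\rm in}(A^{\mathsf c})+c_{\rm out}\mathbb P_{\rm out}(A),\tag{2}$$
where $c_{\rm in},c_{\rm out}>0$ and $c_{\rm in}+c_{\rm out}<1$.

**Optimal black-box scores.** We orient scores so that large values call for rejection. An SC score $s_{\rm sc}:\mathcal X\to\mathbb R$ is *optimal* if $\eta$ is a nondecreasing function of it. We use that function to define $\eta$ where $p_{\rm in}=0$. An OOD score $s_{\rm ood}$ is *optimal* if $g$ is a nondecreasing function of it. By Chow's rule [2] and the Neyman–Pearson lemma, thresholding such scores solves SC and OOD detection at every budget.

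Unless stated otherwise, scores have continuous distributions under $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$. This amounts to breaking ties with an independent uniform variable.

**Cascades.** A cascade is a rejector of the form
$$Q=\{x:s_{\rm sc}(x)\le t_1,\ s_{\rm ood}(x)\le t_2\},\qquad t_1,t_2\in[-\infty,\infty].$$
Let $R_{\rm cas}(b)$ be the least risk of a cascade with $B(Q)\le b$. It is attained, because $R$ and $B$ are continuous in the thresholds. A *mixture* chooses a cascade at random, independently of $x$. Its risk and abstention rate are the corresponding averages.

**Contrast with earlier work.** Narasimhan et al. [9] and Franc et al. [3] characterise the Bayes rule. They show that single scores and the SIRC combination of Xia and Bouganis [11] are suboptimal in general. Li et al. [8] use cascades under the name *double scoring*, and evaluate the best pair of thresholds at each coverage. They prove that this is no worse than using one score. Outside machine learning, separate cutoffs and composite scores have been compared by simulation in personnel selection [10]. We know of no earlier bound on the worst-case ratio between cascades and the Bayes rule.

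## 3 Cascades under an abstention budget

### 3.1 Worst-case SCOD risk: an exact constant

A cascade struggles with inputs that are moderately bad in both respects.

**Example 3.1** (*Failure of the cascade*). Take three groups of unit mass. The misclassification and outlier costs of accepting them are $(1,0)$, $(0,1)$ and $(0.99,0.99)$, and the budget allows one group to be rejected. The Bayes rule rejects the third and pays $2$. A cascade cannot reject any of the third group without rejecting all of another, so it pays at least $2.98$.

The worst case is only slightly larger. Let $\rho^*=1.5995\ldots$ be the unique root in $(1,\infty)$ of
$$1-\frac1\rho=\log\frac{2\rho}{2\rho-1}.$$
In terms of the Lambert function, $\rho^*=1/(2-W(2e))$. Define
$$\gamma=\Big(1-\frac1L\Big)\frac{(1-c)(1-\pi)}{c\,\pi}.\tag{3}$$
This is the cost of accepting a maximally ambiguous inlier divided by the cost of accepting an outlier, each per unit of test mass.

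**Theorem 3.2.** *For all distributions, all optimal scores and all $b\in(0,1)$,*
$$R_{\rm cas}(b)\le\max\{\rho^*,\gamma\}\cdot R^*(b).$$
*For every fixed $L,c,\pi$ and $b\in(1-\pi,1)$, the factor cannot be replaced by a smaller number.*

We have $\gamma<1$ whenever $c\ge1-\pi$. This covers the ID-recall constraint and all the settings of $(c,\pi)$ reported in [9]. In these cases the best cascade is within a factor $1.6$ of optimal along the whole risk–coverage curve, and hence in the area under it. The term $\gamma$ reflects a second failure: when outliers are cheap, the Bayes rule may accept them in preference to hard inliers.

The main difficulty in the upper bound is that the budget confines the two thresholds to a curve, and this curve depends on the instance. The next lemma shows how to average along any such curve. In it, $u,v$ are the two costs of an input, and $U$ is the set of threshold pairs that meet the budget.

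**Lemma 3.3.** *Let $U\subseteq[0,\infty)^2$ be nonempty, closed and upward closed. For $(X,Y)\in\mathbb R^2$, put*
$$\Phi(X,Y)=\min\{s+t:(s,t)\in U,\ s\ge X,\ t\ge Y\}.$$
*There is a continuous path $(X(\theta),Y(\theta))$, $0\le\theta\le1$, that avoids the interior of $U$ in $\mathbb R^2$ and satisfies, for all $u,v\ge0$,*
$$\int_0^1H_\theta(u,v)\,d\theta\le\rho^*(u+v),\qquad H_\theta(u,v)=\begin{cases}u+v&\text{if }u<X(\theta)\text{ and }v<Y(\theta),\\ \Phi(X(\theta),Y(\theta))&\text{otherwise.}\end{cases}$$

The function $H_\theta$ charges an input its own cost when the cascade surely accepts it. Otherwise, it charges the largest possible cost of an input accepted in its place. All proofs are in Appendix A.

### 3.2 Implication: rankings suffice for cascades, but not for weighted sums

The guarantee is stable under ranking errors. Let $q=(1-\pi)p_{\rm out}/(\pi p_{\rm in}+(1-\pi)p_{\rm out})$ be the posterior probability that a test input is an outlier.

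**Corollary 3.4.** *Let $\pi<1$ and $\gamma\le1$, and let $s_{\rm sc},s_{\rm ood}$ be arbitrary scores. For all nondecreasing $f_1:\mathbb R\to[0,\bar\eta]$ and $f_2:\mathbb R\to[0,1]$,*
$$R_{\rm cas}(b)\le\rho^*\Big(R^*(b)+(1-c)\,\mathbb E_{\rm in}|\eta-f_1(s_{\rm sc})|+\frac{c}{1-\pi}\,\mathbb E_{\rm te}|q-f_2(s_{\rm ood})|\Big).$$

Compared with [9, Lemma 4.1], this pays the factor $\rho^*$ but measures each score after its best monotone transformation. The cascade never needs to find that transformation.

The black-box rejector of [9] thresholds a weighted sum of the SC score and a fixed monotone transform of the OOD score. Tuning its weights does not give a comparable guarantee, even with an exact SC score.

**Lemma 3.5.** *Fix $L,c,\pi$, $b\in(1-\pi,1)$ and $K>0$. There is an instance, with ties allowed, in which $s_{\rm sc}=\eta$, the score $s_{\rm ood}$ is a strictly increasing function of $g$, and the following holds. For every nonzero $(w_1,w_2)\ge0$, every rejector that thresholds $w_1s_{\rm sc}+w_2s_{\rm ood}$ and meets the budget has risk greater than $KR^*(b)$, however it breaks ties.*

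SIRC behaves differently. In our orientation, it accepts when
$$(s_{\rm sc}+a_1)\big(1+e^{a_2s_{\rm ood}+a_3}\big)\le t.$$
Suppose $s_{\rm sc}$ is bounded below, and choose $a_1$ so that $s_{\rm sc}+a_1>0$. Set $t=t_1+a_1$ and $a_3=-a_2t_2$. As $a_2\to\infty$, the rule converges almost surely to the cascade with thresholds $t_1,t_2$.

Thus SIRC with tuned constants inherits the bound of Theorem 3.2, up to arbitrarily small slack in risk and budget. We make no claim for the original choice of constants from ID statistics.

## 4 Randomised cascades and the soft-penalty risk

We now allow mixtures of cascades, and let them exceed the budget by a constant factor. Call $(\rho,\sigma)$ *achievable* if, for all distributions, all optimal scores and every rejector $A$, some mixture has risk at most $\rho R(A)$ and abstention rate at most $\sigma B(A)$.

### 4.1 SCOD using one OOD detector

For $1\le\rho\le3/2$, define
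$$\sigma_1(\rho)=1+\big(\sqrt{2\rho-1}-2\sqrt{\rho-1}\big)^2.$$
This curve passes through $(1,2)$, $(8/7,8/7)$ and $(3/2,1)$.

**Theorem 4.1.**

*(a) If $\gamma\le1$, then $(\rho,\sigma_1(\rho))$ is achievable by mixtures of two cascades. For $\pi=1$, no pair $(\rho,\sigma)$ with $\sigma<\sigma_1(\rho)$ is achievable.*

*(b) If $\gamma\le1$ and the scores are optimal, a mixture of two cascades meets the budget $b$ with risk at most $\frac32R^*(b)$. This factor is sharp for all such $L,c,\pi$ and all $b\in(1-\pi,1)$.*

*(c) With optimal scores, some single cascade $Q$ has $L_{\rm scod}(Q)\le\frac87\min_AL_{\rm scod}(A)$. This factor is sharp whenever $\frac23c_{\rm in}\le(1-c_{\rm in}-c_{\rm out})\bar\eta$.*

By (c), no rejector can remove more than one eighth of the soft-penalty risk of the best cascade of optimal components.

### 4.2 SCOD using many OOD detectors

Suppose $\mathbb P_{\rm out}=\sum_{j=1}^k\omega_j\mathbb P_j$ is a mixture of sources with densities $p_j$. Each source has its own optimal detector, meaning that $g_j=\omega_jp_j/p_{\rm in}$ is a nondecreasing function of its score. A cascade now has $k+1$ thresholds, and accepts only if every test is passed.

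Many detectors may each see weak evidence against an input, so one might expect the loss to grow without bound in $k$. It does not. For $\rho>1$, define
$$\sigma_\infty(\rho)=1+\frac{e^{-\rho}}{\rho-1},$$
and let $\rho_\infty=1.4776\ldots$ solve $\sigma_\infty(\rho)=\rho$.

**Theorem 4.2.**

*(a) If $\gamma\le1$, then $(\rho,\sigma_\infty(\rho))$ is achievable for every $k$ by mixtures of two cascades. For $\pi=1$, no pair $(\rho,\sigma)$ with $\sigma<\sigma_\infty(\rho)$ is achievable for all $k$.*

*(b) For every $k$ and all optimal scores, some single cascade $Q$ has $L_{\rm scod}(Q)\le\rho_\infty\min_AL_{\rm scod}(A)$. For any fixed $c_{\rm in},c_{\rm out}$, no smaller factor holds for all $k$.*

The upper bounds in both theorems come from the following lemma. Its proof uses random thresholds in the manner of ski-rental algorithms [6]. The second part uses independent exponential clocks, a device familiar from multiway cut [1].

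**Lemma 4.3.** *Suppose that either $k=1$ and $\sigma=\sigma_1(\rho)$, or $k$ is arbitrary and $\sigma=\sigma_\infty(\rho)$. There is a random $T\in[0,\infty)^{k+1}$ such that, for every $z\in[0,\infty)^{k+1}$,*
$$wG+1-G\le\min\{\rho w,\sigma\},\qquad\text{where } w=\sum_jz_j\text{ and }G=\Pr(z_j\le T_j\text{ for all }j).$$

## 5 Discussion and future work

We have determined the most that a joint SCOD rule can gain over separately optimal components. The gain is a small constant factor, unless a hard inlier costs much more than an outlier.

These are population results. The thresholds are chosen jointly, which in practice needs validation data containing outliers, so there is no conflict with the impossibility of learning SCOD from ID data alone [3]. Three exact constants remain open: for budgets $b\le1-\pi$, for the area under the risk–coverage curve, and for a fixed number $k\ge2$ of detectors in Theorem 4.2. Our upper bounds apply in each case.

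# Appendix

## A Proofs

### Proof of Lemma 3.3

Write $\rho=\rho^*$. If $(0,0)\in U$, the constant path at the origin gives $H_\theta=0$. So assume $(0,0)\notin U$. The function $\Phi$ is then positive, is $1$-Lipschitz in the $\ell_1$ norm, and satisfies $\Phi(X,Y)\ge X_++Y_+$.

**Step 1: a family of paths.** For $M\ge0$, solve
$$m'=\Phi(X,Y),\quad m(0)=0,\qquad\text{where}\quad X=\frac{m}{\rho-1+\theta},\quad Y=\frac{M-m}{\rho-\theta}.$$
The right-hand side is globally Lipschitz in $(m,M)$. Hence there is a unique solution on $[0,1]$, and it depends continuously on $M$ in the uniform norm [5]. Differentiating gives
$$(\rho-1+\theta)X'=\Phi-X\ge0,\qquad(\rho-\theta)Y'=Y-\Phi\le0.\tag{4}$$
By definition,
$$(\rho-1+\theta)X+(\rho-\theta)Y=M.\tag{5}$$

**Step 2: the first path to touch $U$.** For $M=0$, the path starts at the origin and then has $Y<0$, so it misses $U$.

For $M>0$, put $\bar M=M/(2\rho-1)$. By (5), this is a weighted average of $X$ and $Y$ at every time. Initially $X<Y$. If the two ever agree, the path visits $(\bar M,\bar M)$. Otherwise $Y>\bar M$ throughout, and (4) gives $X'\ge Y/\rho$, so $X(1)\ge\bar M/\rho$. In both cases the path has a point with both coordinates at least $\bar M/\rho$. It therefore meets $U$ when $M$ is large.

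The set of $M$ whose path meets $U$ is closed. Fix its least element $M>0$. This path avoids the interior of $U$, since otherwise a slightly smaller $M$ would also work. Let it touch $U$ at time $\theta_0$, at the point $(X_0,Y_0)$.

**Step 3: $m(1)\le M$.** Define
$$J(\theta)=\int_0^\theta\log\frac{\rho-\xi}{\rho-\theta}\,d\xi=\rho\log\frac{\rho}{\rho-\theta}-\theta,\qquad N(\theta)=\rho-1-J(\theta).$$

For $\theta\le\theta_0$, the point $(X_0,Y(\theta))$ lies in $U$ and dominates $(X(\theta),Y(\theta))$. So $\Phi\le X_0+Y$, and (4) gives $Y(\theta)\le Y_0+X_0\log\frac{\rho-\theta}{\rho-\theta_0}$. Integrating $m'=\Phi$ over $[0,\theta_0]$ yields
$$(\rho-1+\theta_0)X_0=m(\theta_0)\le\theta_0(X_0+Y_0)+X_0J(\theta_0).$$
Equivalently,
$$N(\theta_0)X_0\le\theta_0Y_0.\tag{6}$$

For $\theta\ge\theta_0$, the same reasoning gives $\Phi\le X+Y_0$ and $X(\theta)\le X_0+Y_0\log\frac{\rho-1+\theta}{\rho-1+\theta_0}$. Hence
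$$m(1)-m(\theta_0)\le(1-\theta_0)(X_0+Y_0)+Y_0J(1-\theta_0).$$
Since $M-m(\theta_0)=(\rho-\theta_0)Y_0$, we obtain
$$M-m(1)\ge N(1-\theta_0)Y_0-(1-\theta_0)X_0\ge Y_0\Big(N(1-\theta_0)-\frac{\theta_0(1-\theta_0)}{N(\theta_0)}\Big)\ge0.$$
The last two steps use (6) and Lemma B.1.

**Step 4: the average cost.** Fix $u,v\ge0$. By (4), the set $I_1=\{\theta:X(\theta)\le u\}$ is an interval $[0,\theta_1]$. The set $I_2=\{\theta:Y(\theta)\le v\}$ is empty or an interval $[\theta_2,1]$.

If they share a point, they cover $[0,1]$. Then $\int H_\theta\,d\theta=m(1)\le M$, and (5) at the common point gives $M\le\rho(u+v)$.

If they are disjoint, we use
$$\int_{I_1}\Phi\,d\theta=m(\theta_1)\le(\rho-1+|I_1|)u,\qquad\int_{I_2}\Phi\,d\theta\le(\rho-1+|I_2|)v.$$
For nonempty $I_2$, the second bound follows from $m(1)-m(\theta_2)\le M-m(\theta_2)=(\rho-\theta_2)Y(\theta_2)$. The rest of $[0,1]$ contributes $(1-|I_1|-|I_2|)(u+v)$. The total is at most $\rho(u+v)$. ∎

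### Proof of Theorem 3.2: upper bound

Put $\kappa=1-b$ and
$$a=\frac{(1-c)\eta}{\pi},\qquad o=\frac{cg}{\pi},\qquad\tau=\frac{1-\pi}{c},\qquad\ell=\frac{a+o}{1+\tau o},$$
with $\ell=1/\tau$ where $g=\infty$. Then $R(A)\ge\int_A\ell\,d\mathbb P_{\rm te}$, with equality if $\pi<1$ or if $g$ is finite on $A$. Note that $\tau a\le\gamma$.

For $\tau>0$, define
$$u=-\frac{\log(1-\tau a)}{\tau},\qquad v=\frac{\log(1+\tau o)}{\tau},\qquad\psi(w)=\frac{1-e^{-\tau w}}{\tau},$$
with $u=\infty$ where $\tau a\ge1$. For $\tau=0$, take $u=a$, $v=o$ and $\psi(w)=w$. In both cases $\psi$ is increasing and concave, with $\psi(0)=0$.

On $F=\{u<\infty,\,v<\infty\}$ we have $\ell=\psi(u+v)$. If $\tau=0$, then $\mathbb P_{\rm te}(F)=1$. If $\tau>0$, then $\ell$ is a weighted average of $a$ and $1/\tau$, so
$$\sup\psi=1/\tau\le\ell\le\max\{1,\gamma\}/\tau\qquad\text{outside }F.\tag{7}$$

The functions $u$ and $v$ are nondecreasing in their respective scores. Hence $\{u<s,v<t\}$ and $\{u\le s,v\le t\}$ are cascades, up to null sets. Between two nested cascades there is a cascade of any intermediate test mass, by continuity in the thresholds. Fix a rejector $A$ with $\mathbb P_{\rm te}(A)\ge\kappa$.

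**Case (i): $\mathbb P_{\rm te}(F)\le\kappa$.** Here $\tau>0$. Choose a cascade $Q\supseteq F$ of test mass $\kappa$. Since $\ell<1/\tau$ on $F$, (7) gives
$$R(A)\ge\int_F\ell\,d\mathbb P_{\rm te}+\frac{\kappa-\mathbb P_{\rm te}(F)}{\tau}.$$
By (7) again, $R(Q)$ is at most $\max\{1,\gamma\}$ times the right-hand side.

**Case (ii): $\mathbb P_{\rm te}(F)>\kappa$.** The set
$$U=\{(s,t)\in[0,\infty)^2:\mathbb P_{\rm te}(u\le s,\,v\le t)\ge\kappa\}$$
is nonempty, closed and upward closed. Take the path from Lemma 3.3. Fix $\theta$, and let $(s,t)$ attain the minimum defining $\Phi(X(\theta),Y(\theta))$.

The point $(s,t)$ is not interior to $U$. If it were, it would differ from $(X(\theta),Y(\theta))$, and one of its coordinates could be decreased. Therefore
$$\mathbb P_{\rm te}(u<s,\,v<t)\le\kappa\le\mathbb P_{\rm te}(u\le s,\,v\le t).$$
Choose a cascade $Q$ of test mass $\kappa$ between these two sets. On $Q$ we have $\ell\le\psi(s+t)$. Also, $\mathbb P_{\rm te}(Q\setminus A)\le\mathbb P_{\rm te}(A\setminus Q)$. Thus
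$$R_{\rm cas}(b)\le\int_{A\cap Q}\ell\,d\mathbb P_{\rm te}+\psi(s+t)\,\mathbb P_{\rm te}(A\setminus Q)\le\int_A\psi\big(H_\theta(u,v)\big)\,d\mathbb P_{\rm te},$$
where $H_\theta$ takes its second value if $u$ or $v$ is infinite.

Now average over $\theta$. On $F$, Jensen's inequality, Lemma 3.3 and concavity give
$$\int_0^1\psi(H_\theta(u,v))\,d\theta\le\psi(\rho^*(u+v))\le\rho^*\ell.$$
Outside $F$, the average is at most $\ell$ almost surely, by (7). Hence $R_{\rm cas}(b)\le\rho^*R(A)$. ∎

### Instances for the lower bounds

A *gadget* is a finite measure $\Lambda$ with bounded support in $[0,\infty)^{k+1}$, where $k=1$ except in Theorem 4.2. The *cost* of accepting part of it is the integral of $\sum_jz_j$ over that part.

We will make the first coordinate proportional to $\eta$, and the others proportional to the density ratios. Whichever optimal scores are used, a cascade then has one level for each coordinate. It accepts every point that is strictly below all the levels, and no point that is strictly above one of them. Other points may be partly accepted through tie-breaking.

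**Embedding I** (for $b>1-\pi$). Fix a target mass $\kappa_0$, at most the total mass of $\Lambda$, and a small $\epsilon>0$. The instance has three parts.

- On the gadget, set $\mathbb P_{\rm te}=\epsilon\Lambda$ and $(a,o)=\epsilon z$. This determines $\eta$, $g$, and the inlier and outlier masses there.
- An *easy* point has $\eta=g=0$ and test mass $1-b-\epsilon\kappa_0$.
- A *remainder* point has $\eta=\bar\eta$ and receives all remaining inlier and outlier mass.

As $\epsilon\to0$, the remainder's two masses tend to $1-(1-b)/\pi>0$ and $1$. So for small $\epsilon$, it exceeds the whole gadget in both $\eta$ and $g$. A cascade that accepts any of the remainder therefore accepts the whole gadget.

It follows that every cascade within budget accepts $\Lambda$-mass at least $\kappa_0$. A general rejector meets the budget by accepting the easy point and any part of $\Lambda$ of mass $\kappa_0$. The risk incurred on the gadget is $\epsilon^2(1+O(\epsilon))$ times the cost.

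**Embedding II.** Given $\alpha,\beta,\lambda>0$, set $\omega_j=1/k$. On the gadget, set $\mathbb P_{\rm in}=\delta\Lambda$ and
$$(\alpha\eta,\beta g_1,\ldots,\beta g_k)=\lambda z.\tag{8}$$
This is possible if $\lambda z_1\le\alpha\bar\eta$ on the support and $\delta$ is small. Put the remaining inlier mass at a point with $\eta=g=0$. Put the remaining mass of each source at a point with $p_{\rm in}=0$. Our reference rejectors accept the first point and reject the second.

- For $\pi=1$, take $(\alpha,\beta)=(1-c,c)$ and $\lambda$ small. Then $R\ge\delta\lambda\cdot\text{cost}$ and $B\ge\delta\cdot(\text{rejected }\Lambda\text{-mass})$.
- For (2), take $(\alpha,\beta,\lambda)=(1-c_{\rm in}-c_{\rm out},c_{\rm out},c_{\rm in})$. Then $L_{\rm scod}\ge\delta\lambda\,(\text{cost}+\text{rejected }\Lambda\text{-mass})$.

All three bounds are equalities for the reference rejectors.

### Proof of Theorem 3.2: lower bound

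**The factor $\rho^*$.** Put $d=1-1/\rho^*$, so that $(2\rho^*-1)e^d=2\rho^*$ and $e^d<2$. Let $\nu$ be the probability measure on $[1,1+d]$ with tail
$$\bar\nu(z)=\nu((z,\infty))=e^{1+d-z}-1,\qquad1\le z\le1+d.$$
It has an atom at $1$, and its mean is $e^d-d$. Place a copy of $\nu$ on each axis, and use Embedding I with $\kappa_0=2$. Accepting the two copies costs $2(e^d-d)$.

To complete the gadget, fix $\zeta\in(0,1/3)$ and choose
$$1-\zeta=s_0<\dots<s_n=1+d,\qquad1-\zeta=t_0>\dots>t_n>1-2\zeta,$$
with $s_{i+1}-s_i\le\zeta$. Add *heavy* atoms of mass $4$ at the points $(s_i,t_i)$ and $(t_i,s_i)$. We claim that every cascade accepting mass at least $2$ has cost at least $2+e^d-6\zeta$.

A whole heavy atom costs more than $4>2+e^d$, so assume that none is wholly accepted. Let $(s,t)$ be the levels of the cascade. The atom $(s_0,t_0)$ forces $\min\{s,t\}\le1-\zeta$, and by symmetry we may assume $t\le1-\zeta$. Then nothing on the second axis is accepted, nor any atom $(t_i,s_i)$ with $i\ge1$.

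The first axis has mass only $1$, so some atom $(s_i,t_i)$ is partly accepted. Take the least such $i$. If $i<n$, then $t\ge t_i>t_{i+1}$, which forces $s\le s_{i+1}$. Put $z_*=\min\{s_i+\zeta,1+d\}\ge1$. All accepted axis mass lies in $[1,z_*]$. All accepted heavy mass costs at least $z_*+1-3\zeta>z_*$ per unit. So the cost is at least
$$\int_{[1,z_*]}z\,d\nu+(z_*+1-3\zeta)(1+\bar\nu(z_*))\ge\int\min\{z,z_*\}\,d\nu+\bar\nu(z_*)+z_*+1-6\zeta.$$
Since $\int\min\{z,z_*\}\,d\nu=1+\int_1^{z_*}\bar\nu=1-z_*+e^d-\bar\nu(z_*)$, the claim follows.

Finally, $2+e^d=\rho^*\cdot2(e^d-d)$. Let $\epsilon\to0$ and then $\zeta\to0$.

**The factor $\gamma$.** We may assume $\pi<1$. Fix $0<\delta<\min\{1-\pi,1-b\}$ and a small $\zeta>0$. Use three points:

- $x_0$ has $\eta=g=0$ and test mass $1-b-\delta$;
- $x_2$ has $\eta=\bar\eta$, inlier mass $\zeta$, and all the outlier mass;
- $x_1$ has $\eta=\bar\eta-\zeta$, $g=0$, and the remaining inlier mass.

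As $b>1-\pi$, both $x_1$ and $x_2$ have test mass at least $\delta$. Hence $R^*(b)\le\delta\ell(x_2)$. A cascade that accepts any of $x_2$ accepts all of $x_1$, so $R_{\rm cas}(b)\ge\delta\ell(x_1)$. The ratio $\ell(x_1)/\ell(x_2)$ tends to $\gamma$ as $\zeta\to0$. ∎

### Proof of Corollary 3.4

We have $q=\tau o/(1+\tau o)$ and $\ell=(1-q)a+q/\tau$. Define $\hat a,\hat q,\hat\ell$ by replacing $\eta$ and $q$ with $f_1(s_{\rm sc})$ and $f_2(s_{\rm ood})$.

The proof of the upper bound in Theorem 3.2 compares integrals of $\ell$ against $\mathbb P_{\rm te}$. It uses only the formula for $\ell$, the bound $\tau a\le\gamma$, and monotonicity in the scores. So it applies to $\hat\ell$. For a minimiser $A$ of (1), it gives a cascade $Q$ within budget with $\int_Q\hat\ell\,d\mathbb P_{\rm te}\le\rho^*\int_A\hat\ell\,d\mathbb P_{\rm te}$. Hence
$$R(Q)-\rho^*R(A)\le\mathbb E_{\rm te}\big[(\mathbf 1_Q-\rho^*\mathbf 1_A)(\ell-\hat\ell)\big]\le\rho^*\,\mathbb E_{\rm te}|\ell-\hat\ell|.$$
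Now write $\ell-\hat\ell=(1-q)(a-\hat a)+(q-\hat q)(1/\tau-\hat a)$. The claim follows from $(1-q)\,d\mathbb P_{\rm te}=\pi\,d\mathbb P_{\rm in}$ and $0\le\hat a\le1/\tau$. ∎

### Proof of Lemma 3.5

Use Embedding I with $\kappa_0=1$ and unit atoms at $(1,1)$, $(n,0)$ and $(0,n)$, where $n>\max\{2K,1\}$. Give these atoms the OOD scores $n$, $0$ and $n+1$. Give the easy point score $0$ and the remainder score $n+2$. The remainder has the strictly largest weighted sum, so any threshold rule within budget accepts $\Lambda$-mass at least $1$.

After rescaling $w_1$, the weighted sums of the three atoms are $w_1+nw_2$, $nw_1$ and $(n+1)w_2$. For the first to be minimal we would need $nw_2\le(n-1)w_1$ and $w_1\le w_2$, which is impossible. So a rule that accepts any of the first atom accepts all of another. Every threshold rule within budget therefore has cost at least $n$, while the first atom alone costs $2$. Take $\epsilon$ small. ∎

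### Proof of Lemma 4.3

Write $r=\rho-1$ and $C=wG+1-G$. Substituting $y=2/(\mu+2)$ gives
$$\sup_{\mu>0}\frac{2(\mu+1)(1-r\mu)}{\mu+2}=\sup_{0<y<1}\Big(2+6r-(1+2r)y-\frac{4r}{y}\Big)=\sigma_1(\rho)\tag{9}$$
for $0\le r\le1/2$.

**One detector.** If $r=0$, take $T=(1,1)$, which gives $C\le\min\{w,2\}$. Otherwise, let $V$ be uniform on $[0,1]$ and put
$$T_1=\frac{V}{r+V},\qquad T_2=\frac{1-V}{r+1-V}.$$
Then $G=(1-\phi(z_1)-\phi(z_2))_+$, where $\phi(z)=rz/(1-z)$ for $z<1$ and $\phi(z)=\infty$ otherwise.

If $w<1$, then $1-G\le rw/(1-w)$. Hence $C=w+(1-w)(1-G)\le\rho w$, and also $C\le1\le\sigma$.

If $w\ge1$, then $C\le w\le\rho w$. When $G=0$ we have $C=1$. When $G>0$ we have $w<2$, and convexity of $\phi$ gives $1-G\ge2rw/(2-w)$. Put $\mu=2(w-1)/(2-w)\ge0$, so that $w=2(\mu+1)/(\mu+2)$. Then
$$C=w-(w-1)(1-G)\le w(1-r\mu)\le\sigma_1(\rho),$$
by (9).

**Many detectors.** Let the $T_j$ be independent exponential variables of rate $r$, so that $G=e^{-rw}$. Then $C\le w+rw=\rho w$. Moreover, $C=1+(w-1)e^{-rw}$ is largest at $w=1+1/r$, where it equals $\sigma_\infty(\rho)$. ∎

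### Proofs of Theorems 4.1 and 4.2: upper bounds

Let $(\rho,\sigma)$ and $T$ be as in Lemma 4.3. For $\alpha,\beta,\lambda>0$, define $z(x)$ by (8), and put
$$S(A)=\alpha\,\mathbb P_{\rm in}(y\ne h(x),\,x\in A)+\beta\,\mathbb P_{\rm out}(A).$$
The set $\{x:z(x)\le T\}$ is a cascade. It has no outlier mass where $p_{\rm in}=0$, because $T$ is finite. Integrating Lemma 4.3 against $\mathbb P_{\rm in}$ shows that, for each rejector $A$, some cascade $Q$ satisfies
$$S(Q)+\lambda\mathbb P_{\rm in}(Q^{\mathsf c})\le\rho S(A)+\sigma\lambda\mathbb P_{\rm in}(A^{\mathsf c}).\tag{10}$$
Taking $\rho=\sigma$ and the weights of (2) proves both soft-penalty bounds.

Now let $\gamma\le1$. We claim that for every $\xi>0$, some cascade $Q$ satisfies
$$R(Q)+\xi B(Q)\le\rho R(A)+\xi\sigma B(A).\tag{11}$$
If $\xi\tau\ge1$, then $\ell\le1/\tau\le\xi$, and $Q=\mathcal X$ works. Otherwise, apply (10) with $\alpha=1-c$, $\beta=c-\xi(1-\pi)>0$ and $\lambda=\xi\pi$. The left side of (11) exceeds that of (10) by $\xi(1-\pi)$. The right side exceeds that of (10) by
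$$\xi(1-\pi)\big(\rho\mathbb P_{\rm out}(A)+\sigma\mathbb P_{\rm out}(A^{\mathsf c})\big)\ge\xi(1-\pi).$$
This proves (11).

Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the compact set of pairs $(R(Q),B(Q))$. Suppose it missed the quadrant of points dominated by $(\rho R(A),\sigma B(A))$. A line with nonnegative normal would then separate the two strictly. By compactness, the normal could be perturbed to be positive, contradicting (11).

So $\mathcal C$ meets the quadrant. A point of the intersection with least coordinate sum lies on the boundary of $\mathcal C$. It is therefore a convex combination of two of the generating pairs. This proves the upper bounds in both parts (a). Theorem 4.1(b) is the case $\rho=3/2$. ∎

### Proof of Theorem 4.1: lower bounds

Take atoms of mass $\mu>0$ at $(1,0)$ and $(0,1)$, and an atom of mass $1$ at $(1-\zeta,1-\zeta)$. The reference rejector accepts the first two. Its cost is $2\mu$ and its rejected mass is $1$.

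For a cascade, let $\xi\in[0,2]$ be the sum of the rejected fractions of the first two atoms. Let $\chi$ be the rejected fraction of the third. If $\chi>0$, one of the first two atoms is wholly rejected. Thus $\chi\le\xi$, and this inequality also holds for mixtures.

If the rejected mass satisfies $\mu\xi+\chi\le\sigma$, then $\chi\le\sigma/(\mu+1)$. Consequently,
$$\text{cost}\ge2(\mu+1)-2\zeta-\mu\xi-2\chi\ge2(\mu+1)-2\zeta-\sigma\frac{\mu+2}{\mu+1}.\tag{12}$$

*(a)* Use Embedding II. If $(\rho,\sigma)$ is achievable, the right side of (12) is at most $2\mu\rho$. Letting $\zeta\to0$ gives
$$\sigma\ge\frac{2(\mu+1)(1-(\rho-1)\mu)}{\mu+2}$$
for every $\mu>0$. By (9), $\sigma\ge\sigma_1(\rho)$.

*(b)* Use Embedding I with $\kappa_0=2\mu$. Consider a mixture within budget whose risk is at most $\frac32R^*(b)=O(\epsilon^2)$. It accepts test mass $O(\epsilon^2)$ of the remainder, where $\ell$ is bounded away from zero. Hence it rejects $\Lambda$-mass at most $1+O(\epsilon)$. By (12), its risk ratio is at least $1+\frac1{2(\mu+1)}$ in the limit $\epsilon,\zeta\to0$. Now let $\mu\to0$.

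*(c)* Take $\mu=1$, scale the coordinates by $2/3$, and use Embedding II. The assumption on the costs makes this possible. Cost plus rejected mass is $7/3$ for the reference rejector. For a cascade it is at least
$$\tfrac23(4-2\zeta-\xi-2\chi)+\xi+\chi\ge\tfrac83-\tfrac43\zeta.$$
Let $\zeta\to0$. ∎

### Proof of Theorem 4.2: lower bounds

Let $k+1=n^3$ with $n\ge2$, and put $\mu=e^{-\rho}/(\rho-1)$. The gadget has two kinds of points.

- *Light* point $j$ has $j$-th coordinate $1$ and all other coordinates $n^{-4}$. The $n^3$ light points share mass $\mu n$ equally.
- For each set $I$ of $n$ coordinates, there is a *heavy* point $(1-1/n)\mathbf 1_I$. The heavy points share mass $1$ equally.

The reference rejector accepts the light points. Its cost is at most $\mu(n+1)$ and its rejected mass is $1$.

For a cascade, let $f$ be the rejected fraction of the light mass, and let $G$ be the accepted heavy mass. At most a fraction $f$ of the light points are wholly rejected. Suppose $I$ contains none of their indices. Then, in every coordinate, heavy point $I$ is strictly below some light point that is at least partly accepted. So it is wholly accepted.

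A sample of $n$ indices drawn with replacement has a repetition with probability at most $1/n$. Therefore
$$G\ge(1-f)^n-1/n.\tag{13}$$
By Jensen's inequality, (13) also holds for mixtures.

*(a)* Use Embedding II. If $(\rho,\sigma)$ is achievable for all $k$, then for each $n$ some mixture satisfies
$$\mu n(1-f)+(n-1)G\le\rho\mu(n+1),\qquad\mu nf+1-G\le\sigma.$$
The second inequality bounds $nf$. Pass to a subsequence along which $nf\to y$ and $G\to G_\infty$. The first inequality and (13) give
$$e^{-y}\le G_\infty\le\mu(\rho-1)=e^{-\rho}.$$
Hence $y\ge\rho$, and
$$\sigma\ge\mu\rho+1-\mu(\rho-1)=1+\mu=\sigma_\infty(\rho).$$

*(b)* Take $\rho=\rho_\infty$, so that $\mu=\rho-1$ and $\mu^2=e^{-\rho}$. Scale the coordinates by $(1+1/\mu)/n$. Embedding II applies for large $n$. Cost plus rejected mass tends to $\mu+2$ for the reference rejector.

For the best cascade this quantity stays bounded, by the upper bound, and so $nf$ does too. Along any subsequence with $nf\to y$, (13) shows that its lower limit is at least
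$$\mu+2+\frac{e^{-y}}{\mu}+\mu y.$$
This is smallest at $y=\rho$, where it equals $(\mu+2)(1+\mu)=(\mu+2)\rho_\infty$. ∎

## B Technical details: a scalar inequality

**Lemma B.1.** *Let $\rho=\rho^*$ and $N(\theta)=\rho-1+\theta+\rho\log(1-\theta/\rho)$. For all $\theta\in[0,1]$, we have $N(\theta)>0$ and*
$$N(\theta)N(1-\theta)\ge\theta(1-\theta).$$

*Proof.* The left side of the equation defining $\rho^*$ is increasing, and the right side is decreasing. Evaluating both sides gives $1.595<\rho<1.6$. The function $N$ is decreasing, and $N(1)=\rho(1+\log(1-1/\rho))$ is positive because $\rho>e/(e-1)$. This proves the first claim.

The defining equation says that $N(1/2)=1/2$, so the second claim holds with equality at $\theta=1/2$. For $0<z\le1/2$, put $D=\rho-1/2$ and
$$E_0=-\frac\rho2\log\Big(1-\frac{z^2}{D^2}\Big),\qquad E_1=\rho\operatorname{artanh}\frac zD-z.$$
Then $N(1/2\pm z)=1/2-E_0\mp E_1$, and the claim becomes
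$$(E_0-E_0^2)+E_1^2\le z^2.$$

Apply $1-e^{-x}\ge x-x^2/2$ at $x=2E_0/\rho$. This gives
$$E_0-E_0^2\le E_0-\frac{E_0^2}{\rho}\le\frac{\rho}{2D^2}\,z^2.$$
Next, $E_1/z$ is positive and increasing in $z$. Evaluating it at $z=1/2$ gives
$$0<\frac{E_1}{z}\le\rho\log\frac{\rho}{\rho-1}-1.$$

Both $\rho/(2D^2)$ and $\rho\log\frac{\rho}{\rho-1}-1$ decrease in $\rho$. At $\rho=1.595$ they are below $0.666$ and $0.573$, respectively. Since $0.666+0.573^2<1$, the claim follows. ∎
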